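# When two heads are as good as one: the complexity of merging function-free Horn clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The result of forgetting predicates from a function-free definite Horn formula (a Datalog program) may not be expressible by another such formula. It always is when the formula is single-head: no predicate is in the head of two clauses. This article determines the complexity of deciding whether a formula is logically equivalent to a single-head one. The problem is 2EXPTIME-complete, and EXPTIME-complete under every fixed arity bound of at least two. Both lower bounds hold for formulae of two clauses. The algorithm also finds an equivalent formula with the minimum number of clauses. That number is hard even to approximate: for every fixed $k\ge 2$, the same lower bounds hold for telling $k$ clauses that are equivalent to one from $k$ clauses that are not equivalent to fewer. With unbounded arities, saving one clause may require a doubly exponential increase in size, and never more. Single-head equivalence is also characterized by a condition on products of non-models, and exponentially many non-models may be needed to refute that condition.

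**Keywords:** logical forgetting, Datalog, logic minimization, computational complexity.

## 1 Introduction

To forget is to drop some symbols from a formula and keep all it says about the others [LR94, EK19]. It hides private information and cuts a knowledge base down to what an application needs. Its result may be much larger than the formula.

Liberatore isolated a case where it is not [Lib20a]. A propositional definite Horn formula is single-head if no two of its clauses have the same head. A variable to forget then has at most one body to be replaced with, and forgetting takes polynomial time.

The benefit extends to every formula that can be rewritten in this form. Liberatore asked how hard these formulae are to recognize, and whether a semantical condition identifies them, like McKinsey's for Horn formulae [McK43]. He gave necessary conditions and a polynomial algorithm that is complete on a class containing the acyclic formulae [Lib20b]. He later gave a complete algorithm that may take exponential time [Lib20c].

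This article answers the two questions for clauses with predicates and variables but no function symbols, the rules of Datalog. The number of heads matters more for them. With one clause per predicate, forgetting is always expressible. With two, it may not be.

An example shows what rewriting involves. Neither of the following clauses entails the other.

$$R(x,y)\to R(y,x) \qquad\qquad R(x,y)\,R(z,y)\,R(z,w)\to R(x,w) \tag{1}$$

Together they are equivalent to one clause.

$$R(x,y)\,R(z,y)\,R(z,w)\to R(w,x) \tag{2}$$

Clause (2) is the second clause followed by the first. Setting $z=x$ and $w=y$ gives the first clause back, and the second then follows.

Chaining two clauses was enough here. Another formula may need a longer chaining, and there are infinitely many. A propositional single-head formula is small enough to be guessed and checked. A first-order body has no evident bound, so even decidability needs an argument.

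The closest earlier results come from database theory. Sagiv showed that logical equivalence of Datalog programs, there called uniform equivalence, is decidable. He used it to delete redundant clauses and atoms [Sag87]. Deletion does not turn (1) into (2). Fagin, Maier, Ullman and Yannakakis proved that every finite set of full template dependencies is equivalent to one [FMUY83]. These are clauses over one predicate in which no variable occurs in two different argument positions. Gottlob and Papadimitriou simulate arbitrary programs by single rules, but change the vocabulary to do so [GP03].

The tool for merging clauses is the direct product, which is Plotkin's least general generalization [Plo70]. It is used in [FMUY83] and in fitting queries and dependencies to examples [tCD15, HJLR25]. A fitting problem lists the examples to match. The problem studied here lists none, and the new clauses may recover the old ones through long derivations.

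The contributions of this article, all for function-free definite Horn formulae under logical equivalence, are:

- an algorithm that finds a single-head form if one exists, and an equivalent formula with the fewest clauses; it takes doubly exponential time, and exponential time for bounded arities (Theorem 2);
- matching lower bounds, for unbounded arities and for every arity bound of at least two; they hold even when the formula is known either to collapse to one clause or to need all its clauses (Theorems 4 and 5);
- matching lower bounds on the size of the result (Theorem 6);
- a semantical characterization of single-head equivalence, and a proof that it cannot be checked on a few structures at a time (Theorems 3 and 7).

The lower bounds are the main result. They do not concern the propositional case.

Section 3 shows what single heads do for forgetting and disposes of acyclic formulae. Section 4 presents the algorithm and the characterization. Section 5 builds formulae whose clauses merge only if a family of tree automata accepts a common tree. Section 6 derives the lower bounds from them.

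## 2 Preliminaries

An atom is a predicate applied to variables. Function symbols, constants and equality are not used. A clause $S\to f$ has a finite set of atoms $S$ as its body and an atom $f$ as its head. Every variable of $f$ occurs in $S$, and all variables are universally quantified. The clause is a tautology if $f\in S$. A formula is a finite set of clauses. Entailment and equivalence are those of first-order logic.

**Definition 1.** A formula is *single-head* if every predicate occurs in the head of at most one of its clauses. It is *single-head equivalent* if it is equivalent to a single-head formula.

The database literature uses "single-head" for rules with one atom in the head. All clauses in this article have that property.

An *instance* of $S\to f$ is $h(S)\to h(f)$, where $h$ is a substitution of variables for variables. A clause $B\to e$ *subsumes* $S\to f$ if $h(B)\subseteq S$ and $h(e)=f$ for some $h$. It then entails it.

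A finite set of atoms $M$ is also read as a structure, whose elements are its variables. It *violates* $S\to f$ if $h(S)\subseteq M$ and $h(f)\notin M$ for some $h$. It is a *non-model* of a formula if it violates one of its clauses, and a model otherwise.

The set of consequences $BCN(S,F)$ is obtained from $S$ in rounds. Each round adds the heads of all instances of clauses of $F$ whose bodies are present. The *rank* of an atom is the round that adds it, and is zero for the atoms of $S$. Every atom of $BCN(S,F)\setminus S$ has a *last step*: an instance of a clause of $F$ with that atom as its head and atoms of lower rank as its body.

**Lemma 1.** Let $F$ be a formula and $S,S'$ finite sets of atoms.

1. $F\models S\to f$ if and only if $f\in BCN(S,F)$. In particular, equivalent formulae give the same consequences.
2. If $h(S)\subseteq BCN(S',F)$, then $h(BCN(S,F))\subseteq BCN(S',F)$.

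*Proof.* The first claim holds because the rounds are sound and end in a model of $F$ containing $S$. The second follows by induction on rank, since the image of an instance is an instance. ∎

In the situation of the second claim, $h$ turns every last step into an instance of the same clause whose body is in $BCN(S',F)$. This fact is used throughout.

## 3 What a single head buys

### 3.1 Forgetting

The following definition is that of Lin and Reiter [LR94].

**Definition 2.** A formula $F'$ *expresses forgetting* the predicates $X$ from $F$ if it does not mention $X$, and a structure for the other predicates satisfies $F'$ exactly when some interpretation of $X$ expands it to a model of $F$.

One repeated head is enough to make forgetting inexpressible.

$$A(x)\to Q(x)\qquad Q(x)\,R(x,y)\to Q(y)\qquad Q(x)\to B(x)$$

Forgetting $Q$ leaves the statement that everything reachable from $A$ is in $B$. Take a directed path of $k+1$ elements, with $A$ true only on the first and $B$ true on all but the last. It falsifies the statement, while all its substructures of at most $k$ elements satisfy it. Clauses of at most $k$ variables therefore cannot express the statement, whatever $k$ is.

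On single-head formulae, ordinary unfolding always succeeds.

**Lemma 2.** If $F$ is single-head and its bodies have at most $b\ge1$ atoms, forgetting $X$ is expressed by a single-head formula whose bodies have at most $b^{|X|+1}$ atoms.

*Proof.* Define inductively a predicate of $X$ to be *productive* if it has a clause and all predicates of $X$ in the body of that clause are productive.

Every structure for the other predicates has a least expansion satisfying the clauses with head in $X$. In it, the unproductive predicates are empty. Each productive predicate is defined by the body of its only clause, and these definitions are not circular. The remaining clauses mention $X$ only in their bodies. Some expansion satisfies $F$ if and only if the least one satisfies them.

Among these remaining clauses, delete those that mention an unproductive predicate. In the others, repeatedly replace each atom of $X$ with a fresh copy of the body that defines it, identifying variables so that the head of the copy equals the atom. Replacements nest at most $|X|$ deep. Each clause gives one clause with the same head predicate. ∎

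### 3.2 Acyclic formulae

A formula is *acyclic* if its predicates can be ordered so that those in each body precede that in the head. It is *irredundant* if none of its clauses is entailed by the others. The next theorem is proved in [Lib20b] for the propositional case.

**Theorem 1.** An irredundant acyclic formula is single-head equivalent only if it is single-head.

*Proof.* Let $F$ be acyclic and equivalent to the single-head formula $F'$. Assume that two clauses of $F$ have head predicate $P$. They are not tautologies, so $F'$ has a clause $B\to e$ with head predicate $P$ that is not a tautology.

A last step for $e$ in $BCN(B,F)$ is an instance $\theta(S)\to\theta(f)$ of a clause $S\to f$ of $F$. Let $S'\to f'$ be another clause of $F$ with head predicate $P$. A last step for $f'$ in $BCN(S',F')$ is an instance $h(B)\to h(e)$. Lemma 1 gives $h\theta(S)\subseteq BCN(S',F)$, and $h\theta(f)=f'$.

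The predicates of $S$ precede $P$. Hence $h\theta(S)$ is derived from $S'$ without any clause of head predicate $P$, and $S\to f$ then derives $f'$. The clause $S'\to f'$ is redundant. ∎

Deleting redundant clauses solves the acyclic case. All the difficulty comes from recursion.

## 4 The product and the algorithm

### 4.1 Merging a group of clauses

The *product* $S_1\times\dots\times S_t$ of sets of atoms has $t$-tuples of variables as its variables. The projection $\pi_i$ maps a tuple to its $i$-th component. The product contains an atom $e$ if $\pi_i(e)\in S_i$ for all $i$. The product of atoms $f_1,\dots,f_t$ of the same predicate is the atom that has them as its projections.

**Definition 3.** The clauses $S_1\to f_1,\dots,S_t\to f_t$ are *mergeable* in $F$ if they have the same head predicate and

$$f_1\times\dots\times f_t\in BCN(S_1\times\dots\times S_t,\,F).$$

Their product is then the clause $S_1\times\dots\times S_t\to f_1\times\dots\times f_t$.

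The next lemma is the defining property of least general generalizations [Plo70].

**Lemma 3.** A nonempty finite group of clauses is mergeable in $F$ if and only if some clause entailed by $F$ subsumes all of them. If so, their product is such a clause.

*Proof.* If the group is mergeable, its product is entailed by Lemma 1. It subsumes each clause through the corresponding projection.

Conversely, let $F\models B\to e$, with $h_i(B)\subseteq S_i$ and $h_i(e)=f_i$ for all $i$. The substitution $h(x)=(h_1(x),\dots,h_t(x))$ maps $B$ into the product of the bodies and $e$ to the product of the heads. Lemma 1 concludes. ∎

### 4.2 Splitting before merging

The two clauses in (1) are not mergeable: the product of their heads has variables that are not in the product of their bodies. They are equivalent to one clause anyway, because (2) derives the second in two steps, through $R(w,x)$. What has to be merged are the steps.

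A *schedule* for a non-tautological clause $S\to f$ of $F$ is a sequence $f_1,\dots,f_t$ of distinct atoms of $BCN(S,F)\setminus S$ with $f_t=f$. Its *steps* are the clauses

$$S\cup\{f_1,\dots,f_{i-1}\}\to f_i \qquad (1\le i\le t).$$

A *refinement* of $F$ is obtained by choosing a schedule for each non-tautological clause and collecting the steps. Every refinement is equivalent to $F$.

**Lemma 4.** Let a bound $k_P$ be given for each predicate $P$. The following are equivalent.

1. $F$ is equivalent to a formula that has at most $k_P$ clauses of head predicate $P$, for every $P$.
2. Some refinement of $F$ can be partitioned into groups mergeable in $F$, at most $k_P$ of which have head predicate $P$, for every $P$.

In the second case, the products of the groups form such a formula.

*Proof.* The products of mergeable groups are entailed by $F$ and subsume all steps of the refinement. They are therefore equivalent to $F$.

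Conversely, let $F'\equiv F$ meet the bounds. For each non-tautological $S\to f$ in $F$, apply the clauses of $F'$ to $S$, one new atom at a time, until $f$ appears. The added atoms form a schedule, since $BCN(S,F')=BCN(S,F)$. Each step is subsumed by a clause of $F'$. Choose one such clause for each step, and group the steps accordingly. The groups are mergeable by Lemma 3. ∎

**Algorithm 1.** For every refinement of $F$ and every partition of it that meets the bounds:

1. check whether all groups are mergeable in $F$;
2. if so, return their products.

Fail if nothing is returned.

**Theorem 2.** Let $F$ have size $n$ and predicates of arity at most $a$, with $a\ge1$. In time $2^{n^{O(a)}}$ one can decide whether $F$ is single-head equivalent, build a single-head form if it is, and build an equivalent formula with the minimum number of clauses.

*Proof.* For the first two tasks, run Algorithm 1 with all bounds equal to one. For the third, take a partition into the fewest mergeable groups over all refinements. Correctness is Lemma 4.

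At most $n^{a+1}$ atoms can be formed from the predicates of $F$ and the variables of a clause. A refinement thus has at most $K=n^{a+2}$ steps. The refinements and their partitions number $K^{O(K)}$.

A product has at most $n^K$ variables, and hence at most $n\cdot n^{aK}$ consequences. Each round of computing them examines at most $n\cdot n^{nK}$ instances. All these quantities are $2^{n^{O(a)}}$. ∎

Since $a\le n$, the time and the size of the output are at most doubly exponential. They are exponential when $a$ is fixed.

### 4.3 A condition on non-models

Horn formulae are characterized by products of their models. Single-head equivalence is characterized by products of non-models, in the manner of the fitting criteria of [tCD15, HJLR25].

**Condition 1.** Every finite family of non-models of $F$ can be partitioned into groups, and the groups assigned distinct predicates, so that the following holds. If $S_1,\dots,S_t$ is a group and $P$ its predicate, then $BCN(S_1\times\dots\times S_t,F)$ contains an atom $e$ of $P$ such that $\pi_i(e)\notin S_i$ for all $i$.

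The condition is semantical, since $BCN(S,F)$ is the least model of $F$ containing $S$.

**Theorem 3.** A formula is single-head equivalent if and only if it satisfies Condition 1.

*Proof.* Let $F'\equiv F$ be single-head. Assign each non-model to a clause of $F'$ that it violates. If $S_1,\dots,S_t$ violate $B\to e$ through $h_1,\dots,h_t$, the clauses $S_i\to h_i(e)$ are mergeable by Lemma 3. The product of their heads is the required atom.

Conversely, apply the condition to all non-models over the predicates and variables of $F$. Each group gives a clause $S_1\times\dots\times S_t\to e$ that is entailed by $F$ and violated by all members of the group. These clauses form a single-head formula $F'$. If $F'$ did not entail some $S\to f\in F$, then $BCN(S,F')$ would be a member of the family that violates no clause of $F'$. Hence $F'\equiv F$. ∎

## 5 Hiding a tree in a clause

### 5.1 The plan

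Algorithm 1 builds enormous products. This section constructs formulae that show that it cannot be essentially improved.

In the simplest version the formula has two clauses. The first derives a *key* atom from the description of a tree automaton. The second simulates a transition of the automaton, which it can only do when the key is present.

A clause replacing both has a derivation from them. That derivation must end with the second clause, and two premises of this last step must be given rather than derived. As a result, the clause cannot output the key directly. It has to reach it along a staircase, which has one stair for each initial state. The derivation inside the clause is the same on every stair. It describes a tree that all initial states accept.

The construction is presented with $m\ge1$ keys, which yields hardness of approximation. The case $m=1$ is the one just outlined.

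### 5.2 Automata and their points

A *tree* is either a leaf or a triple $(b,T',T'')$ of a label $b\in\{0,1\}$ and two trees. Trees are finite, and the leaf has height zero.

An *automaton* has a finite set $Z$ of states, a state $\top\in Z$, initial states $z_1,\dots,z_N$ with $N\ge1$, and transitions $\Delta\subseteq Z\times\{0,1\}\times Z\times Z$. The transitions include $(\top,0,\top,\top)$ and $(\top,1,\top,\top)$. Only $\top$ accepts the leaf. A state $z$ accepts $(b,T',T'')$ if, for some $(z,b,z',z'')\in\Delta$, state $z'$ accepts $T'$ and state $z''$ accepts $T''$. In particular, $\top$ accepts every tree.

An automaton and a number $m$ define a set of *points*. Two of them are $\rho$ and $\top$. The others form disjoint sets $X_1,\dots,X_m$. The set $X_i$ comprises a copy $z^i$ of each state $z\ne\top$, and $N$ further points $\sigma^i_1,\dots,\sigma^i_N$. By convention, $\top^i=\top$ and $\sigma^i_0=\rho$. The $i$-th *key* is $\kappa_i=\sigma^i_N$.

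A *sequence* has a first entry followed by $m$ blocks of four entries. The notation $\langle p;q,q',s,s'\rangle_i$ stands for the sequence whose first entry is $p$, whose $i$-th block is $(q,q',s,s')$, and whose other blocks are $(\rho,\rho,\top,\top)$.

The relation $\mathcal R$ comprises the following sequences, for every *index* $i\in\{1,\dots,m\}$.

| Name | Sequence | For every |
|---|---|---|
| stair | $\langle\sigma^i_j;\ \sigma^i_{j-1},\sigma^i_{j-1},z^i_j,z^i_j\rangle_i$ | $j\in\{1,\dots,N\}$ |
| move of label 0 | $\langle z^i;\ \rho,\kappa_i,z'^i,z''^i\rangle_i$ | $(z,0,z',z'')\in\Delta$ |
| move of label 1 | $\langle z^i;\ \kappa_i,\rho,z'^i,z''^i\rangle_i$ | $(z,1,z',z'')\in\Delta$ |
| loop | $\langle z^i;\ \kappa_i,\kappa_i,z^i,z^i\rangle_i$ | $z\in Z$ |

No sequence of $\mathcal R$ begins with $\rho$. Those that begin with a point of $X_i$ have index $i$.

### 5.3 Writing the relation with atoms

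The relation $\mathcal R$ is written in two ways, by a list and by a circuit. The proofs only use what these have in common.

An *encoding* comprises a number $\ell$, a predicate $P$ of arity $\ell$, and two finite sets of atoms $D$ and $\varepsilon$. The points are identified with distinct $\ell$-tuples of variables of $D$. The *tag* of a tuple is its first variable.

The set $\varepsilon$ contains $(4m+1)\ell$ distinct *visible* variables, arranged as a sequence of $\ell$-tuples. Its other variables are *hidden*. For a sequence $\tau$ of $\ell$-tuples, $\varepsilon[\tau]$ results from replacing the visible variables with $\tau$ and the hidden ones with fresh variables. It *holds* in a set of atoms if some substitution of its hidden variables maps it into that set.

An encoding must have five properties.

- **(E1)** The atoms of $P$ in $D$ are $P(\rho)$ and $P(\top)$. There are none in $\varepsilon$.
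- **(E2)** $\varepsilon[\tau]$ holds in $D$ if and only if $\tau\in\mathcal R$.
- **(E3)** Every substitution that maps $D\setminus\{P(\rho),P(\top)\}$ into itself fixes all keys.
- **(E4)** For each key, $D$ contains a unary atom on its tag whose predicate is not $P$ and does not occur in $\varepsilon$.
- **(E5)** If $t_0,\dots,t_{4m}$ are the tags of the visible tuples, $\varepsilon$ contains $E_0(e,t_0),\dots,E_{4m}(e,t_{4m})$ for one hidden variable $e$. It contains no other atom of these predicates.

**The explicit encoding** has $\ell=1$: each point is a variable. The set $\varepsilon$ contains only the atoms in (E5). For each $\tau=(\tau_0,\dots,\tau_{4m})\in\mathcal R$, the set $D$ contains the atoms $E_t(e_\tau,\tau_t)$ for $0\le t\le 4m$, where $e_\tau$ is a new variable. It also contains $P(\rho)$, $P(\top)$ and $K_i(\kappa_i)$ for $m$ new unary predicates $K_i$. All five properties are immediate. All arities are at most two.

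**The circuit encoding** assumes that the points are bit strings of length $\ell$ beginning with $0$, and that a circuit of NAND gates decides $\mathcal R$. The set $D$ has two variables, named $0$ and $1$. It comprises

- $\mathit{Zero}(0)$, $\mathit{One}(1)$, $P(\rho)$ and $P(\top)$;
- the four atoms of the truth table of $\mathit{Nand}$;
- $E_t(0,0)$ for $0\le t\le 4m$.

Besides the atoms in (E5), the set $\varepsilon$ has a hidden variable and a $\mathit{Nand}$ atom for each gate, and the atom $\mathit{One}$ on the output. It also has $\mathit{Nand}(x,x,x')$ for each visible variable $x$, with a new hidden $x'$, so that all visible variables occur. A map of these atoms into $D$ is an accepting evaluation of the circuit, which gives (E2). The atoms $\mathit{Zero}(0)$ and $\mathit{One}(1)$ give (E3), and the first of them gives (E4).

### 5.4 The formula

Fix an encoding. Two abbreviations are used, the second of which says that $u$ has a loop:

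$$\varepsilon_i[p;q,q',s,s']=\varepsilon[\langle p;q,q',s,s'\rangle_i], \qquad \lambda_i[u]=\varepsilon_i[u;\kappa_i,\kappa_i,u,u].$$

Let $w$ and $x_i,y_i,u_i,v_i$, for $1\le i\le m$, be disjoint $\ell$-tuples of distinct new variables. Define

$$
\begin{aligned}
H={}&\varepsilon[w;\ x_1,y_1,u_1,v_1;\ \dots;\ x_m,y_m,u_m,v_m]\ \cup\ \bigcup_i\big(\lambda_i[u_i]\cup\lambda_i[v_i]\cup\{P(x_i),P(y_i)\}\big),\\
G={}&D\cup H\cup\bigcup_i\{P(\kappa_i),P(u_i),P(v_i)\}.
\end{aligned}
$$

In the rest of this section, $F$ is the formula made of the following $m+1$ clauses.

$$g:\quad G\to P(w) \qquad\qquad c_i:\quad D\to P(\kappa_i)\quad(1\le i\le m)$$

In an instance of $g$, the images of $x_i,y_i$ are the *markers* of index $i$. The images of $u_i,v_i$ are the *children* of index $i$. The image of $(w;x_1,\dots,v_m)$ is the *sequence* of the instance.

### 5.5 From a tree to a clause

A tree prescribes a way of chaining $g$ with itself. For a tuple $p$, define a set of atoms $\varphi_i(T,p)$ by induction on $T$. If $T$ is the leaf, it is $\{P(p)\}$. If $T=(0,T',T'')$, it is

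$$\varepsilon_i[p;x,\kappa_i,u,v]\cup\lambda_i[u]\cup\lambda_i[v]\cup\{P(x)\}\cup\varphi_i(T',u)\cup\varphi_i(T'',v),$$

where $x,u,v$ are tuples of distinct new variables. If $T=(1,T',T'')$, the first term is $\varepsilon_i[p;\kappa_i,x,u,v]$ instead. The clause of $T$ is

$$r_T:\quad D\cup H\cup\bigcup_i\big(\varphi_i(T,u_i)\cup\varphi_i(T,v_i)\big)\to P(w).$$

Unlike $g$, it has no atom $P(\kappa_i)$ in its body.

**Lemma 5.** For every tree $T$:

1. $F\models r_T$;
2. $r_T$ subsumes $g$;
3. if $z_j$ accepts $T$, then $r_T$ subsumes $D\cup\{P(\sigma^i_{j-1})\}\to P(\sigma^i_j)$ for every $i$.

If all initial states accept $T$, then $F\equiv\{r_T\}$.

*Proof.* All substitutions in this proof are the identity on the variables of $D$. Hidden variables are not shared, so it suffices to check that each occurrence of $\varepsilon$ holds.

For the first claim, start from the body of $r_T$. The clauses $c_i$ derive all atoms $P(\kappa_i)$. Every part $\varphi_i(T_0,p)$ of the body then derives $P(p)$, by induction on $T_0$. For the leaf, $P(p)$ is present. Otherwise $P(u)$ and $P(v)$ are derived by induction, and $g$ applies with head $P(p)$. Its premises for block $i$ are present or already derived. Every other block $i'$ is $(\rho,\rho,\top,\top)$, and its premises $P(\rho)$, $P(\top)$ and $\lambda_{i'}[\top]$ hold in $D$. Hence all $P(u_i)$ and $P(v_i)$ are derived, and one more application of $g$ gives $P(w)$.

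For the second claim, map $H$ identically. In $\varphi_i(T,u_i)$, map all new tuples $u,v$ to $u_i$ and all new tuples $x$ to $\kappa_i$. Every occurrence of $\varepsilon$ becomes $\lambda_i[u_i]$, and every atom of $P$ becomes $P(u_i)$ or $P(\kappa_i)$. These are in $G$. Treat $\varphi_i(T,v_i)$ in the same way.

For the third claim, first observe that if $z$ accepts $T_0$, then $\varphi_{i'}(T_0,z^{i'})$ maps into $D$ for every $i'$. For the leaf, $z=\top$ and $P(\top)\in D$. Otherwise, map $x$ to $\rho$, and map $u,v$ to the copies of the successor states in an accepting transition. The occurrences of $\varepsilon$ become a move and two loops, and induction handles the rest.

Now map $(w;x_1,\dots,v_m)$ to the $j$-th stair of index $i$. The markers become $\sigma^i_{j-1}$ or $\rho$, whose atoms are available. The children become $z^i_j$ or $\top$. They have the required loops, and both $z_j$ and $\top$ accept $T$. The observation completes the substitution.

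If all initial states accept $T$, the third claim lets $r_T$ derive $P(\sigma^i_1),\dots,P(\sigma^i_N)=P(\kappa_i)$ from $D$ in turn. Thus $r_T$ entails every $c_i$. It entails $g$ by the second claim, and is entailed by $F$ by the first. ∎

### 5.6 From few clauses to few trees

The converse has to deal with arbitrary clauses, which need not look like any $r_T$. It shows that saving even one clause forces trees to appear in their derivations.

**Lemma 6.** Let $F'\equiv F$ have at most $m$ clauses of head predicate $P$, each with at most $V$ variables. Then there are at most $m$ trees, of height at most $V^\ell$, such that every initial state accepts one of them.

*Proof.* Since $F$ only derives atoms of $P$, the clauses of $F'$ with other head predicates are tautologies. Discard all tautologies. For each remaining clause $B\to P(p)$, fix a last step for $P(p)$ in $BCN(B,F)$ and call it the *root* of the clause.

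The clause is *plain* if its root is an instance of $g$ and $P(q)\in B$ for all markers $q$ of the root. Otherwise, for some $i$, the root is either an instance of $c_i$, or an instance of $g$ with a marker $q$ of index $i$ such that $P(q)\notin B$. Choose one such $i$ and call the clause *reserved* for $i$.

*First part: some clause is plain.*

Consider an instance of a clause of $F$ whose body is in $BCN(G,F)$. Apart from atoms of $P$, that set coincides with $G$.

If it is an instance of $c_i$, the tag of its head is a variable of $D$ by (E4). If it is an instance of $g$, look at the image of the variable $e$ of (E5) in $\varepsilon[w;\dots]$. If this image is a variable of $D$, so are all tags of the sequence of the instance. Otherwise it is the variable $e$ of an occurrence of $\varepsilon$ in $H$, and the sequence has the same tags as that occurrence. These occurrences begin with $w$, $u_i$ or $v_i$. Two facts follow:

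- no such instance has a head whose tag is that of some $x_i$ or $y_i$;
- if its head is $P(w)$, it is an instance of $g$ and its markers have the tags of the tuples $x_i$ and $y_i$.

Since $F'$ derives $P(w)$ from $G$, it has a clause $B\to P(p)$ and a substitution $h$ with $h(B)\subseteq BCN(G,F)$ and $h(p)=w$. Applying the second fact to the image of the root shows that the root is an instance of $g$. If $P(q)\notin B$ for one of its markers $q$, the image of a last step for $P(q)$ contradicts the first fact. The clause is plain.

At most $m-1$ clauses are therefore reserved. From now on, $i$ is an index for which none is.

*Second part: plain clauses climb all stairs of index $i$.*

Let $C=BCN(D,F)$. Apart from atoms of $P$, it coincides with $D$. By (E3), an instance of $c_{i'}$ with body in $C$ has head $P(\kappa_{i'})$. By (E2), an instance of $g$ with body in $C$ has its sequence in $\mathcal R$. Neither has head $P(\rho)$. Taking the image of a last step shows that:

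$$\text{if } h(B)\subseteq C,\quad P(q)\in BCN(B,F)\quad\text{and}\quad h(q)=\rho,\quad\text{then } P(q)\in B. \tag{3}$$

Apply $F'$ to $D$, one new atom at a time, until $P(\kappa_i)$ is added. Consider an application of a clause $B\to P(p)$ through a substitution $h$ with $h(p)\in X_i$. Let $S$ be the set it is applied to, so that $h(B)\subseteq S\subseteq C$ and $P(\kappa_i)\notin S$.

The clause is not reserved for any $i'\ne i$. Its root is not an instance of $c_{i'}$, since $h(p)\neq\kappa_{i'}$. If the root is an instance of $g$, the image of its sequence has index $i$. Its markers of index $i'$ are then mapped to $\rho$, and their atoms are in $B$ by (3).

The clause is therefore plain. The atoms of the markers of its root are mapped into $S$, so no marker is mapped to $\kappa_i$. This excludes moves and loops. The image of the sequence is a stair: for some $j$, it holds $h(p)=\sigma^i_j$ and $P(\sigma^i_{j-1})\in S$.

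It follows that no atom $P(z^i)$ with $z\ne\top$ is added before $P(\kappa_i)$. It also follows that all of $P(\sigma^i_1),\dots,P(\sigma^i_N)$ are added, each by a plain clause. Assign to $j$ the clause that adds $P(\sigma^i_j)$, and let $h_j$ be the substitution used. If $B$ is the body of this clause, then:

- **(a)** $h_j(B)$ is a subset of $C$ containing neither $P(\kappa_i)$ nor any $P(z^i)$ with $z\ne\top$;
- **(b)** $h_j$ maps the children of index $i$ of the root to $z^i_j$.

*Third part: each plain clause gives one tree.*

Fix a plain clause with body $B$, and let $J$ be the set of numbers $j$ it is assigned to. The following claim is proved by induction on $d$.

> If $P(q)\in BCN(B,F)$ has rank $d$, some tree of height at most $d$ is accepted by every state $z$ such that $z^i=h_j(q)$ for some $j\in J$.

The state $\top$ accepts everything. Only the set $J'$ of the $j\in J$ for which $h_j(q)=z^i$ for a state $z\ne\top$ matters. If $J'$ is empty, the leaf proves the claim.

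Otherwise $P(q)\notin B$ by (a), so $P(q)$ has a last step. It is an instance of $g$, because keys are not copies of states. Let $q',q''$ be its markers of index $i$ and $s',s''$ its children of index $i$. Their atoms have rank less than $d$. Induction gives a tree $T'$ for $P(s')$ and a tree $T''$ for $P(s'')$. For each $j\in J'$, the image of the sequence under $h_j$ is a move or a loop of index $i$.

If all these images are loops, $h_j(s')=h_j(q)$ for all $j\in J'$. The tree $T'$ proves the claim.

If one image is a move of label $0$, then $h_j(q')=\rho$ for some $j\in J'$. By (3), $P(q')\in B$. By (a), no substitution $h_{j'}$ with $j'\in J$ maps $q'$ to $\kappa_i$. Loops and moves of label $1$ have $\kappa_i$ in that position, so all the images are moves of label $0$. The tree $(0,T',T'')$ proves the claim.

If one image is a move of label $1$, the same argument on $q''$ gives the tree $(1,T',T'')$. This ends the induction.

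Apply the claim to a child of index $i$ of the root. By (b), the resulting tree is accepted by $z_j$ for all $j\in J$. Ranks do not exceed $V^\ell$, which bounds the number of atoms of $P$ over the variables of $B$. There are at most $m$ plain clauses, and every $j$ is assigned one. ∎

## 6 The price of one head

### 6.1 Watching a machine

Deciding whether given tree automata accept a common tree is EXPTIME-complete [FSVY91, Sei94]. The idea of dividing the check of a computation among many automata goes back to Kozen [Koz77]. The version needed here is robust: when no common tree exists, even $m$ trees must fail to serve all initial states.

Alternating Turing machines are taken in the following form. The tape is a circle of $L$ cells, each holding a bit. Initially it contains an encoding of the input followed by zeros. One control state, not the initial one, is accepting. Every other control state has two *actions* for each label $b\in\{0,1\}$. An action sets the control state, may overwrite the scanned cell and may shift the head. Some control states are *reading*: in them, the only *permitted* label is the scanned bit. In the others both labels are permitted.

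A tree is run by placing the initial configuration at its root. The two actions for the label of a node give the configurations of its children, whether the label is permitted or not. The run stops along a branch when it reaches the accepting state. A *fault* is a node with a non-accepting configuration that is a leaf or has a label that is not permitted. A *certificate* is a tree without faults. The machine accepts its input if a certificate exists.

Every alternating machine can be put in this form with a constant factor of extra space. An existential choice is a label in a non-reading state. A universal choice is a pair of different actions. Rejection is an endless loop.

Alternating space $s(n)\ge\log n$ equals deterministic time $2^{O(s(n))}$ [CKS81]. Hence a fixed machine accepts an EXPTIME-complete language with $L$ polynomial in the input length. Another accepts a 2EXPTIME-complete language with $\log L$ polynomial in the input length.

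The *automaton of observers* has the state $\top$ and the following other states. Each records a non-accepting control state, a head position, an $m$-tuple of *watched* cells and their contents. It has one transition of label $b$, unless the control state is reading and the head is on a watched cell whose recorded content differs from $b$. In that case it has none. The two successors result from applying the two actions to the record, and are $\top$ when the new control state is accepting. There is one initial state for each $m$-tuple of cells, recording the initial configuration on them.

**Lemma 7.** A certificate is accepted by all initial states of the automaton of observers. If every initial state accepts one of at most $m$ given trees, one of these trees is a certificate.

*Proof.* Along a tree, an observer records exactly the control state, the head position and the watched cells of the run. It therefore rejects the tree if and only if some fault is a leaf or has the head on a watched cell. This proves the first claim.

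If each given tree has a fault, choose one fault in each. An observer that watches the head positions of all chosen faults rejects all the trees. ∎

For a fixed machine, the automaton has $O(2^mL^{m+1})$ states, of which $N=L^m$ are initial. For fixed $m$, the explicit encoding can be built in time polynomial in $L$.

For the circuit encoding, order the initial states lexicographically by their watched cells. Points are then strings of length $\ell=O(m\log L)$. Membership in $\mathcal R$ is decidable in time polynomial in $m$, $\log L$ and the input length. A circuit for it, and so the formula of Section 5.4, can be built in time polynomial in the same quantities.

### 6.2 Time

**Theorem 4.** Fix $m\ge1$. Among formulae of $m+1$ clauses with the same head predicate, it is 2EXPTIME-hard to distinguish

- those equivalent to one clause, from
- those equivalent to no formula of at most $m$ clauses.

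It is EXPTIME-hard when the head predicate is unary and all other predicates are at most binary.

*Proof.* Given an input of the machine, build the formula of its automaton of observers. Use the exponential-space machine and the circuit encoding for the first statement. Use the polynomial-space machine and the explicit encoding for the second. Both constructions take polynomial time.

If the machine accepts, a certificate is accepted by all initial states. The formula is equivalent to one clause by Lemma 5.

If the formula is equivalent to one with at most $m$ clauses of head predicate $P$, Lemma 6 gives at most $m$ trees such that each initial state accepts one. By Lemma 7, the machine accepts. ∎

The first reduction remains polynomial when $m$ is the input length. For some $\delta>0$, approximating the minimum number of clauses within a factor $n^\delta$ is therefore 2EXPTIME-hard, where $n$ is the size of the formula.

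**Theorem 5.** Single-head equivalence of function-free definite Horn formulae is 2EXPTIME-complete. It is EXPTIME-complete under every fixed arity bound of at least two. The same holds for deciding whether a formula is equivalent to one with at most a given number of clauses. All these lower bounds hold for formulae of two clauses.

*Proof.* Membership is Theorem 2. Hardness is the reduction of Theorem 4 with $m=1$. ∎

Equivalence of two given formulae can be checked in exponential time by Lemma 1. An equivalent formula with the fewest symbols can thus be found in exponential time by enumeration. By the time hierarchy theorem, one with the fewest clauses cannot when arities are unbounded.

### 6.3 Size

**Theorem 6.** Fix $m\ge1$. For every $n$ there is a formula of $m+1$ clauses and size polynomial in $n$ such that:

- it is equivalent to one clause;
- every equivalent formula of at most $m$ clauses has a clause with at least $2^{2^n}$ variables.

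With arities at most two, the same holds with $2^n$ variables.

*Proof.* Take a deterministic machine that counts in binary on its tape and then accepts. For a constant $\gamma>0$ and all large enough powers of two $L$, it runs for at least $2^{\gamma L}$ steps. It has a certificate, and every certificate has at least that height.

Its formula is equivalent to one clause by Lemmas 5 and 7. If an equivalent formula has at most $m$ clauses of at most $V$ variables each, Lemmas 6 and 7 give $V^\ell\ge2^{\gamma L}$.

In the explicit encoding $\ell=1$, and some $L=O(n)$ gives $V\ge2^n$. In the circuit encoding $\ell=O(\log L)$, and some $L=2^{2n+O(1)}$ gives $V\ge2^{2^n}$. ∎

### 6.4 Two non-models are not enough

McKinsey's condition examines two models at a time. Condition 1 cannot be restricted in this way, not even to polynomially many non-models.

**Theorem 7.** For every $n\ge 1$ there is a formula of two clauses and size polynomial in $n$ that is not single-head equivalent, although every family of fewer than $2^n$ non-models meets the requirement of Condition 1.

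*Proof.* Take as states $\top$ and the bit strings of length at most $n$. Those of length $n$ are initial. A string $bs$ beginning with the bit $b$ has the transitions $(bs,b,s,\top)$ and $(bs,1-b,\top,\top)$. The empty string has none.

An initial state accepts a tree exactly when it disagrees, in some position, with the labels of the leftmost branch. No tree is accepted by all initial states. Any fewer than $2^n$ of them accept a common tree: one whose leftmost branch spells an omitted string.

Let $F$ be the formula of this automaton for $m=1$, in the circuit encoding. It is not single-head equivalent by Lemma 6.

Let $S$ be a non-model of $F$. If it violates $g$, it violates every $r_T$ by Lemma 5. Otherwise it violates $c_1$ through some $h$. Then $S$ contains $P(h(\rho))$ but not $P(h(\kappa_1))$. For some $j$, it contains $P(h(\sigma^1_{j-1}))$ but not $P(h(\sigma^1_j))$. By Lemma 5, it violates $r_T$ whenever $z_j$ accepts $T$.

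Each non-model thus involves at most one initial state. A family of fewer than $2^n$ non-models therefore violates a common clause $r_T$, which $F$ entails. By Lemma 3, the family meets the requirement as a single group. ∎

## 7 Conclusions

For function-free definite Horn formulae, one clause per predicate guarantees that forgetting is expressible. Whether a formula can be given this form is decidable, and the minimum number of clauses it needs is computable. Both follow from splitting the clauses into derivation steps and taking products of the steps.

The cost of this method is inherent. Two clauses may be equivalent to one only because an exponential-space alternating machine accepts, and the single clause must then be large enough to carry the accepting computation. More clauses do not make partial savings easier: saving one may be as hard as saving all but one. Acyclic formulae escape this entirely, as they do in the propositional case [Lib20b].

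Two restrictions are left untouched by the lower bounds. The first is to predicates of arity at most one. The second is to linear recursion, since the clause $g$ has several atoms of $P$ in its body and the proofs depend on them. Theorem 2 applies to both, but may not be optimal for either.
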